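# False convergence of the Jacobi-conjugated preconditioned gradient algorithm for symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ritz values computed by the Jacobi-conjugated preconditioned gradient (JCPG) algorithm decrease to limits. This paper asks whether these limits must be eigenvalues. For the iteration in exact arithmetic, without deflation or restarts, the results are: (i) the leftmost limit is an eigenvalue, provided that the conjugation denominators vanish exactly on only finitely many steps, which is automatic for block size one; (ii) for block size two, there is a non-empty open set of problems of order eight, preconditioners and starting blocks on which the second Ritz value converges linearly to a number that is not an eigenvalue, even though the preconditioned matrix has condition number arbitrarily close to one; (iii) on this set, the kinematic estimate of the error tends to zero; and (iv) a change of one scalar per search direction makes all residuals tend to zero for every block size and every start.

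**Keywords:** symmetric eigenvalue problems, block conjugate gradient method, Jacobi conjugation, global convergence, stopping criteria.

## 1 Introduction

This paper is concerned with computing the leftmost eigenvalues of

$$Lx=\lambda Mx, \tag{1.1}$$

where $L$ and $M$ are real symmetric matrices of order $n$ and $M$ is positive definite. Ovtchinnikov & Reid (2010) describe an eigensolver for (1.1) that combines two ideas. The first is the JCPG iteration of Ovtchinnikov (2008a, 2008b). It improves $m$ approximate eigenvectors in a trial subspace of dimension $2m$, where the LOBPCG method of Knyazev (2001) uses $3m$. The second is *kinematic* error estimation. Since the error curves are seen to become straight in semi-logarithmic scale, the remaining error is estimated by extrapolating the history of the Ritz value.

Extrapolation measures the distance from a Ritz value to its limit, so we ask whether that limit has to be an eigenvalue. If every trial subspace contains the preconditioned residuals, a non-zero residual forces a definite decrease and the answer is yes. This containment also lets such methods inherit estimates for block gradient iterations (see Zhou & Neymeyr 2023). JCPG gives it up. Its directions are justified by asymptotic optimality, and they involve division by the difference between a discarded and a retained Ritz value. Ovtchinnikov & Reid report that they never saw such a difference vanish. We know of no study of what happens when it tends to zero.

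We show that the algorithm can drive this difference to zero by itself, and can then converge to a wrong answer with a nearly constant convergence factor. The failure persists under all small perturbations of the matrices, the preconditioner and the starting block. It cannot occur for $m=1$. In our example, it is the correct convergence of the first vector that holds the second one back.

False convergence has precedents in general optimization. Powell (1984) and Mascarenhas (2004) construct functions on which the Polak–Ribière and BFGS methods fail with exact line searches. Byrd, Marazzi & Nocedal (2004) show that singular matrices can trap Newton iterations at non-stationary points, which is the mechanism closest to ours. For eigenproblems, Wu & Pang (2015) study stagnation of the subspace expansion in the Jacobi–Davidson method. Here the objective is an ordinary Rayleigh quotient, every trial subspace has full dimension, and an exact Rayleigh–Ritz procedure is performed on every step. One ingredient of our construction is the discovery by Crowder & Wolfe (1972) and Powell (1976) that conjugate gradients with a non-standard first direction can converge merely linearly on a quadratic.

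We denote the eigenvalues of (1.1) by $\lambda_1\le\dots\le\lambda_n$, assume that $\Lambda=\lambda_n-\lambda_1>0$, and write $\lambda(x)=(Lx,x)/(Mx,x)$. Inner products are Euclidean, matrix norms are spectral, and $cond$ is the ratio of the largest to the smallest eigenvalue. The preconditioner $K$ is symmetric positive definite. Since $i$ counts iterations, we write $\iota=\sqrt{-1}$.

Section 2 gives the algorithm and states the results. Section 3 proves the convergence results, Section 4 constructs the example, and Section 5 discusses stopping criteria. Three technical lemmas are proved in the appendix.

## 2 The algorithm and its limits

### 2.1 Algorithm summary

We follow §2.3 of Ovtchinnikov & Reid (2010), in exact arithmetic and without deflation or restarts. The initial subspace $\mathcal T^0$ is spanned by a starting block of $m<n$ independent vectors. Step $i$ is as follows.

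1. Compute $M$-orthonormal Ritz vectors $X=[x_1,\dots,x_m]$ and $Z=[z_1,\dots,z_{m'}]$ that together span $\mathcal T^i$, with Ritz values $\theta_1\le\dots\le\theta_m\le\nu_1\le\dots\le\nu_{m'}$. Here $m'\le m$, and $Z$ is empty for $i=0$.

2. For $j=1,\dots,m$, compute $r_j=Lx_j-\theta_jMx_j$ and
$$y_j=Kr_j+\sum_k\beta_{kj}z_k,\qquad \beta_{kj}=-\frac{((L-\theta_jM)Kr_j,z_k)}{\nu_k-\theta_j}. \tag{2.1}$$
If $\nu_k=\theta_j$, which we call a *tie*, set $\beta_{kj}=0$.

3. Set $\mathcal T^{i+1}=\operatorname{span}\{x_1,\dots,x_m,y_1,\dots,y_m\}$.

We add the superscript $i$ where needed. By the minimax principle, each $\theta_j^i$ decreases to a limit $\theta_j^\infty$. The algorithm is invariant under shifts $L\to L+sM$ and under changes of coordinates
$$(L,M,K)\to(W^TLW,\;W^TMW,\;W^{-1}KW^{-T}).$$

### 2.2 True and false limits

**Theorem 1** *For any problem, preconditioner and starting block:*

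*(a) if $\theta_j^\infty<\max\{\theta_m^\infty,\lambda_{m+1}\}$, then $r_j^i\to0$ and $\theta_j^\infty$ is an eigenvalue;*

*(b) if ties occur on only finitely many steps, then $\theta_1^\infty$ is an eigenvalue. For $m=1$ there are no ties.*

Part (a) is a standard descent argument, whereas (b) has to deal with denominators that tend to zero. Our main result shows that (b) does not extend to the second Ritz value.

**Theorem 2** *Let $n=8$, $m=2$ and $\kappa>1$. There is a non-empty open set of positive-definite $L$, $M$, $K$ and starting blocks on which $cond(KL)<\kappa$ and the following hold. For every $i\ge1$, the subspace $\mathcal T^i$ has four distinct Ritz values, and*
$$0.8\le\frac{\theta_2^{i+1}-\theta_2^\infty}{\theta_2^i-\theta_2^\infty}\le0.82. \tag{2.2}$$
*The limits satisfy*
$$\theta_1^\infty=\lambda_1,\qquad \lambda_3<\theta_2^\infty<\lambda_4. \tag{2.3}$$

For these problems, a Gaussian starting block therefore fails with positive probability.

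**Corollary 1** *For every $m\ge2$ there are a problem, a preconditioner and a starting block for which the last $\lfloor m/2\rfloor$ limits are not eigenvalues.*

**Proof.** Take the direct sum of $\lfloor m/2\rfloor$ copies of an example from Theorem 2. If $m$ is odd, append a block of order one with a smaller eigenvalue, and include its eigenvector in the start. Without ties, (2.1) is linear in $x_j$ for fixed $\theta_j$ and does not depend on the choice of Ritz basis for $Z$. Hence the iteration is the direct sum of the separate iterations. **QED**

### 2.3 A safeguarded conjugation

For $r_j\ne0$, let $w_j$ be $Kr_j$ after $M$-orthogonalization to $X$, and let $\hat\theta_j$ be the smaller Ritz value in $\operatorname{span}\{x_j,w_j\}$.

**Theorem 3** *Replace $\theta_j$ by $\hat\theta_j$ in the numerator and denominator of $\beta_{kj}$, and take $y_j=0$ if $r_j=0$. Then no denominator vanishes and, for every $m$ and every start,*
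$$\sum_{i\ge0}\max_j\,(M^{-1}r_j^i,r_j^i)\le cond(KM)\,\Lambda\sum_{j=1}^m(\theta_j^0-\lambda_j).$$
*In particular, all $m$ limits are eigenvalues.*

## 3 Convergence to eigenvalues

In this section we choose coordinates in which $M=I$, and write $\Theta=\operatorname{diag}\{\theta_j\}$ and $N=\operatorname{diag}\{\nu_k\}$.

### 3.1 The decrease of the trace

**Lemma 1** *Let $x$ and $y$ be orthonormal, and let $\hat\theta$ be the smaller Ritz value in their span. Then $\lambda(x)-\hat\theta\ge(Lx,y)^2/\Lambda$. If $x\in\operatorname{span}X$ and $y\in\mathcal T^{i+1}$ is orthogonal to $X$, then also*
$$\operatorname{tr}\Theta^i-\operatorname{tr}\Theta^{i+1}\ge\lambda(x)-\hat\theta.$$

**Proof.** The first claim follows from $(\lambda(x)-\hat\theta)(\lambda(y)-\hat\theta)=(Lx,y)^2$. For the second, complete $x$ to an orthonormal basis of $\operatorname{span}X$, replace $x$ by the Ritz vector for $\hat\theta$, and apply Ky Fan's trace minimum principle in $\mathcal T^{i+1}$. **QED**

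**Proof of Theorem 1(a).** Since $\nu_1\ge\max\{\theta_m,\lambda_{m+1}\}$, the denominators for column $j$ are eventually bounded away from zero. Hence $\|y_j\|=\mathcal O(\|r_j\|)$. The residual is orthogonal to $X$ and $Z$, so the component $\tilde y$ of $y_j$ orthogonal to $X$ satisfies $(Lx_j,\tilde y)=(Kr_j,r_j)$. Lemma 1 shows that $\sum_i\|r_j^i\|^2<\infty$. **QED**

**Proof of Theorem 3.** For $r_j\neq0$, Lemma 1 gives
$$\theta_j-\hat\theta_j\ge\frac{(Kr_j,r_j)^2}{\Lambda\|Kr_j\|^2}\ge\frac{\|r_j\|^2}{\Lambda\,cond(K)}>0.$$
Let $Q=L-\hat\theta_jI$ and $\tilde y=w_j+\sum_k\beta_{kj}z_k$. This vector lies in $\mathcal T^{i+1}$ and is orthogonal to $X$. Moreover,
$$(Qx_j,\tilde y)=(Qx_j,w_j)\ne0,\qquad (Q\tilde y,\tilde y)=(Qw_j,w_j)-\sum_k\beta_{kj}^2(\nu_k-\hat\theta_j).$$
As $Q$ is not positive definite on $\operatorname{span}\{x_j,w_j\}$, it is not positive definite on $\operatorname{span}\{x_j,\tilde y\}$ either. By Lemma 1, the trace decreases by at least $\theta_j-\hat\theta_j$. Maximize over $j$ and sum over $i$. **QED**

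### 3.2 The leftmost Ritz value

**Proof of Theorem 1(b).** Shift so that $\theta_1^\infty=0$, and suppose that $L$ is nonsingular. Part (a) then implies $\theta_m^\infty=0$, so $\Theta\to0$. With $R=LX-X\Theta$, it follows that $G=R^TKR\ge cI$ for some $c>0$ and all large $i$. We consider such steps after the last tie, and show that
$$\Delta=\operatorname{tr}N-\operatorname{tr}\Theta$$
is non-negative, tends to zero, and eventually increases strictly, which is impossible.

Let $W$ be the component of $KR$ orthogonal to $X$ and $Z$. After orthogonalization to $X$, the search directions are the columns of $W+ZB$ for some $B$. By (2.1),
$$Z^TLW+NB-B\Theta=0,\qquad X^TL(W+ZB)=G. \tag{3.1}$$
Thus $W+ZB$ has rank $m$. Choose a square $F$ such that $\hat Y=(W+ZB)F$ has orthonormal columns. Lemma 1 gives $GF\to0$, and hence $F\to0$.

The matrix $V=BF$ satisfies $V^TV=I-F^TW^TWF$. Therefore $m'=m$ for large $i$, so that $\Delta\ge0$ and $VV^T=I+\mathcal O(\|F\|^2)$. By (3.1), $Z^TLWF=-NV+VF^{-1}\Theta F$. Also,
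$$\operatorname{tr}(V^TVF^{-1}\Theta F)=\operatorname{tr}\Theta-\operatorname{tr}(F^TW^TW\Theta F).$$
Expanding $\hat Y=WF+ZV$ now yields
$$\operatorname{tr}(\hat Y^TL\hat Y)=2\operatorname{tr}\Theta-\operatorname{tr}N+\mathcal O(\|F\|^2). \tag{3.2}$$
The left-hand side is non-negative, since all Ritz values are at least $\theta_1^\infty$. Hence $\Delta\to0$.

Let $\hat L=[X,\hat Y]^TL[X,\hat Y]$. The next value $\Delta^+$ is the maximum of $\operatorname{tr}(J\hat L)$ over symmetric orthogonal $J$ of trace zero. Take
$$J=\begin{bmatrix}I\cos\phi&V_0\sin\phi\\V_0^T\sin\phi&-I\cos\phi\end{bmatrix},$$
where $V_0$ is the orthogonal polar factor of $GF$. Maximizing over $\phi$ and using (3.2), we find
$$(\Delta^+)^2\ge\big(\Delta+\mathcal O(\|F\|^2)\big)^2+4c^2\|F\|^2>\Delta^2$$
for large $i$. This is the contradiction.

Finally, if $m=1$ and $\dim\mathcal T^{i+1}=2$, then $r_1\ne0$. The off-diagonal entry of $\hat L$ is then non-zero, so its eigenvalues are distinct. **QED**

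## 4 Convergence to a non-eigenvalue

The idea of the example is as follows. When $\nu_1-\theta_2$ is small, $y_2$ is almost parallel to $z_1$, and the residual of $x_2$ hardly enters the next trial subspace. On its own, this pair of Ritz values would separate, as in §3.2. However, a coupling of order $\varepsilon$ with $y_1$ changes their separation by order $\varepsilon^2$. We arrange for this coupling to decay geometrically and for the separation to follow its square.

### 4.1 A model recurrence

Split $\mathbb R^8=U\oplus S\oplus D\oplus E$ into coordinate subspaces of dimensions $1,2,3,2$. Subscripts denote the corresponding components and blocks. The standard bases of $U$, $S$ and $D$ are $\{u\}$, $\{s_1,s_2\}$ and $\{e_1,e_2,e_3\}$. We say that $(L,M,K)$ is in *normal form* if
$$L=\operatorname{diag}(0,I_7),\qquad M=\operatorname{diag}(1,M'),\qquad M_{SD}=0,\qquad K_{DE}=0. \tag{4.1}$$
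For $\theta$ near 1, put
$$Q=L-\theta M,\quad A=Q_{DD},\quad C=Q_{ES},\quad G=C^TK_{EE}C,\quad k=K_{DD}.$$

We now define a recurrence that will turn out to describe a JCPG step to leading order. Its variables are $k$, a complex number $h$ near 1, and $\xi=(P,f,g)$, where $P:S\to D$ is linear and $f,g\in E$.

For the first variable, set
$$\sigma=\sqrt{k_{11}^2+k_{13}^2},\quad \alpha=k_{11}/\sigma,\quad \varrho=-k_{13}/\sigma,$$
$$d=\alpha e_1-\varrho e_3,\quad e=\varrho e_1+\alpha e_3,\quad J=[e,d,e_2],\quad \Phi(k)=J^TkJ.$$
Note that $ke_1-k_{12}e_2=\sigma d$ and $e_1-\alpha d=\varrho e$.

For $\xi$, put $a=(Ad,d)$ and define the linear map $\mathcal A$ by
$$\hat g=(K_{EE}f-K_{ES}P^Te_1-k_{12}g)/\sigma,\qquad v=P^TAd+C^T\hat g,$$
$$\mathcal A\xi=\big(J^T(P-dv^T/a),\ (f-\alpha\hat g)/\varrho,\ \hat g\big). \tag{4.2}$$

For $h=|h|e^{2\iota\varphi}$, put
$$s_x=(\cos\varphi,\sin\varphi)^T,\quad s_z=(-\sin\varphi,\cos\varphi)^T,\quad t=\frac{(Gs_x,s_x)}{(Gs_x,s_z)}.$$
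Define symmetric matrices $H$ and $H^+$ on $S$ by
$$(Hs_x,s_x)=0,\quad (Hs_x,s_z)=-|h|t,\quad (Hs_z,s_z)=-|h|,\qquad H^+=H-vv^T/a,$$
and let
$$\Psi(\xi,h)=H^+_{22}-H^+_{11}-2\iota H^+_{12}=h(-1+2\iota t)+(v_1+\iota v_2)^2/a. \tag{4.3}$$
The modulus of $\Psi$ is the distance between the eigenvalues of $H^+$. Its argument is twice the polar angle of the eigenvector for the smaller one.

### 4.2 An attracting solution of the model

Let $\rho>0$ be small. Put $(\tau_1,\gamma_1)=(1.8,-0.1539)$, $(\tau_2,\gamma_2)=(0,0.25)$ and
$$\chi_l(\mu)=\mu(\mu-\rho)(\mu^2-\tau_l\mu+1)+\gamma_l(1-\rho\mu),\qquad l=1,2. \tag{4.4}$$
For $\rho=0$, the number $0.9$ is a simple root of $\chi_1$. Let $\mu_*$ be the nearby root for $\rho>0$, and choose $v^*\in S$ such that
$$2(v_1^*+\iota v_2^*)^2=1+\mu_*^2-\iota/2. \tag{4.5}$$

The *reference values* of the coefficients are $\theta=1$, $M_{SS}=I$, $M_{DD}=I/2$, $M_{ES}=-C_*$ and
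$$k_*=(1+\rho)I-\rho b_*b_*^T,\qquad b_*=\big(\sqrt{1+\rho},\sqrt{1-\rho},\sqrt{1-\rho}\big)^T,$$
$$K_{EE}^*=\operatorname{diag}\{1+\rho^2-\rho\tau_l\},\qquad K_{ES}^*=\tfrac12\rho\operatorname{diag}\{\gamma_l\}\,C_*^{-T}.$$
Here
$$C_*=(K_{EE}^*)^{-1/2}W_*G_*^{1/2},\qquad G_*=\begin{bmatrix}1&4\\4&20\end{bmatrix},$$
and $W_*$ is orthogonal with first row parallel to $(G_*^{-1/2}v^*)^T$. At the reference values, $A=I/2$ and $G=G_*$, and the first row of $C=C_*$ is parallel to $(v^*)^T$. Both $C_*$ and $C_*^{-1}$ remain bounded as $\rho\to0$.

We measure the distance from the reference values, apart from $\theta$ and $k$, by
$$\zeta=\|M_{SS}-I\|+\|M_{DD}-I/2\|+\|M_{ES}+C_*\|+\|K_{EE}-K_{EE}^*\|+\|K_{ES}-K_{ES}^*\|.$$
This number is unaffected by orthogonal changes of coordinates in $D$. The next two lemmas are proved in §A.1.

**Lemma 2** *At $k=k_*$ we have $\varrho=\rho$ and $\Phi(k_*)=k_*$. In a neighbourhood of $k_*$ there is a Lipschitz function $\mathcal V\ge0$ that satisfies $\mathcal V(\Phi(k))=\mathcal V(k)$ and vanishes at $k_*$ only.*

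**Lemma 3** *For small $\rho$ and the reference values, $\mu_*$ is a simple eigenvalue of $\mathcal A$, and all other eigenvalues have smaller modulus. Its eigenvector $\xi_*$ can be scaled so that $v=v^*$. At $(\xi,h)=(\xi_*,1)$ we have $\Psi=\mu_*^2$ and $\lambda_{\min}(H^+)<0$, and the real derivative of $\Psi$ with respect to $h$ has spectral radius $\sqrt7/4$.*

From now on, $\rho<1/4$ is fixed and is so small that Lemma 3 holds and $0.805<\mu_*^2<0.815$. We denote by $\ell$ the left eigenvector for $\mu_*$, regarded as a linear functional with $\ell(\xi_*)=1$.

### 4.3 One step of JCPG

Consider a trial subspace with Ritz values $\theta_1<\theta_2<\nu_1<\nu_2$. We call the coordinates *adapted* to it if (4.1) holds and the Ritz vectors, suitably rescaled, have the form
$$\begin{aligned}
x_1&=u+\eta(e_1+\varepsilon f)&&\text{modulo } S,\\
\operatorname{span}\{x_2,z_1\}&=\{s+\varepsilon Ps:s\in S\}&&\text{modulo } U,\\
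z_2&=e_2+\varepsilon g&&\text{modulo } U\oplus S\oplus\operatorname{span}\{e_1\},
\end{aligned} \tag{4.6}$$
with $\eta>0$, $\varepsilon>0$ and $\ell(P,f,g)=1$. The last condition determines $\varepsilon$.

We scale $x_2$ and $z_1$ to have unit $S$-components, let $\varphi$ be the polar angle of $(x_2)_S$, and put
$$\theta=\theta_2,\qquad h=\varepsilon^{-2}(Qz_1,z_1)\,e^{2\iota\varphi}.$$
The matrices together with $\theta,\xi,h,\varepsilon,\eta$ form the *state*. With rescaled vectors, the denominator in (2.1) is $((L-\theta_jM)z_k,z_k)$.

Fix a constant $c_0$. Data in normal form are *admissible* if $\|M\|,\|K\|\le c_0$, if $0<\eta\le\varepsilon^2$, and if the numbers
$$\zeta,\quad |\theta-1|,\quad \|k-k_*\|,\quad \|\xi-\xi_*\|,\quad |h-1|,\quad \varepsilon \tag{4.7}$$
are below a sufficiently small threshold. This threshold and the constants in the $\mathcal O$-terms of §4.3 and §4.4 depend only on $\rho$ and $c_0$. We write $\mathcal O_S$ and $\mathcal O_D$ for error terms that lie in $S$ and $D$.

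The following lemma, proved in §A.2, allows us to restore the zero blocks after a perturbation.

**Lemma 4** *Let the first two equations of (4.1) hold, with $\|M\|,\|K\|\le c_0$. Consider a plane that equals $\{s+\Pi_Ds+\Pi_Es:s\in S\}$ modulo $U$, where $\Pi_D:S\to D$ and $\Pi_E:S\to E$. Suppose that $\zeta$, $\|k-k_*\|$, $\|\Pi_D\|$ and*
$$\omega=\|M_{SD}\|+\|K_{DE}\|+\|\Pi_E\|$$
*are sufficiently small. Then an orthogonal change $I+\mathcal O(\omega)$ of the last seven coordinates makes $M_{SD}$, $K_{DE}$ and $\Pi_E$ zero.*

We treat the conjugation and the Rayleigh–Ritz procedure separately.

**Lemma 5** *If the state is admissible, the next trial subspace has a basis*
$$\begin{aligned}
w_0&=u+\eta\big(e_1+\varepsilon f+\mathcal O_S(\varepsilon)\big),\\
w_l&=s_l+\varepsilon Ps_l+\mathcal O(\varepsilon^2),\qquad l=1,2,\\
w_3&=d+\varepsilon\hat g+\mathcal O_D(\varepsilon)+\mathcal O(\varepsilon^2),
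\end{aligned} \tag{4.8}$$
*such that*
$$\big[(Qw_l,w_{l'})\big]_{l,l'=1}^2=\varepsilon^2H+\mathcal O(\varepsilon^3). \tag{4.9}$$

**Proof.** The $L$-orthogonality of the Ritz vectors gives
$$(x_1)_S=-\eta\varepsilon P^Te_1,\qquad (z_2)_S=\mathcal O(\varepsilon),\qquad (z_2,e_1)=\mathcal O(\varepsilon^2).$$
With a suitable choice of signs, $(x_2)_S=s_x$ and $(z_1)_S=s_z+\mathcal O(\varepsilon^2)$. By $M$-orthogonality to $x_1$, the other three Ritz vectors have $U$-components $\mathcal O(\eta)$. Furthermore, $\theta_1=\mathcal O(\eta^2)$, $\nu_1$ is near 1 and $\nu_2$ is near 2. We take $w_0=x_1$.

*The second direction.* The matrix of $Q$ on $x_2,z_1$ is $\operatorname{diag}(0,\delta)$, where $\delta=\varepsilon^2|h|$. Since $Q_{SD}=0$ and $Q_{SU}=0$, this implies $Q_{SS}=\mathcal O(\varepsilon^2)$. Consequently
$$r_2=Qx_2=Cs_x+\mathcal O(\varepsilon),\qquad Qz_1=Cs_z+\mathcal O(\varepsilon).$$
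The vector $\tilde y=Kr_2+\beta_{22}z_2$ is bounded and satisfies
$$(Q\tilde y,x_2)=(Gs_x,s_x)+\mathcal O(\varepsilon),\qquad (Q\tilde y,z_1)=(Gs_x,s_z)+\mathcal O(\varepsilon).$$
The last number is near 4. By (2.1), $y_2$ is a non-zero multiple of
$$z'=z_1-\delta\,\tilde y/(Q\tilde y,z_1)=z_1+\mathcal O(\varepsilon^2).$$
We have
$$(Qx_2,z')=-\delta t+\mathcal O(\varepsilon^3),\qquad (Qz',z')=\delta-2\delta+\mathcal O(\varepsilon^4).$$
Thus $[w_1,w_2]=[x_2,z'][s_x,s_z]^T$ satisfies (4.8) and (4.9).

*The first direction.* We have $r_1/\eta=e_1+\varepsilon(f-P^Te_1)+\mathcal O(\varepsilon^2)$. In $y_1/\eta$, the coefficient of $z_1$ is bounded and that of $z_2$ is $-k_{12}+\mathcal O(\varepsilon)$. Using $K_{DE}=0$ and $(z_1)_E=0$, we obtain
$$(y_1/\eta)_D=\sigma d+\mathcal O(\varepsilon),\qquad (y_1/\eta)_E=\varepsilon\sigma\hat g+\mathcal O(\varepsilon^2).$$
The $U$- and $S$-components are bounded, and we remove them by subtracting bounded multiples of $w_0,w_1,w_2$. This changes the $D$-component by $\mathcal O(\varepsilon)$ and the $E$-component by $\mathcal O(\varepsilon^2)$. Division by $\sigma$ gives $w_3$. **QED**

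**Lemma 6** *Let the data be admissible, and let $\mathcal T$ be any subspace with a basis satisfying (4.8) and (4.9). Then its Ritz values are distinct, and an orthogonal change of the last seven coordinates gives coordinates adapted to $\mathcal T$. The new state satisfies*
$$\begin{gathered}
\zeta^+=\zeta+\mathcal O(\varepsilon^2),\qquad k^+=\Phi(k)+\mathcal O(\varepsilon),\qquad \eta^+=\eta(\varrho+\mathcal O(\varepsilon)),\\
\varepsilon^+\xi^+=\varepsilon(\mathcal A\xi+\mathcal O(\varepsilon)),\qquad (\varepsilon^+)^2h^+=\varepsilon^2(\Psi+\mathcal O(\varepsilon)),\\
\theta^+=\theta+\theta\varepsilon^2\big(\lambda_{\min}(H^+)+\mathcal O(\varepsilon)\big).
\end{gathered} \tag{4.10}$$

**Proof.** The Gram matrices of the basis with respect to $L$ and $M$ show that the Ritz values are near $0,1,1,2$.

*The first Ritz vector.* We have $0\le\theta_1^+\le\lambda(w_0)=\mathcal O(\eta^2)$. Scale $x_1^+$ to have $U$-component $u$. Its other components are then $\mathcal O(\eta)$.

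For $l=1,2,3$, the vectors $w_l'=w_l-(w_l,u)w_0=w_l+\mathcal O(\varepsilon^2)$ have no $U$-component, and their Euclidean Gram matrix is $I+\mathcal O(\varepsilon)$. Write $x_1^+=w_0-\sum_lc_lw_l'$. The Ritz equations give
$$(x_1^+,w_l')=\theta_1^+(Mx_1^+,w_l')=\mathcal O(\eta^3).$$
Hence $c_1,c_2=\mathcal O(\eta\varepsilon)$ and $c_3=\eta(\alpha+\mathcal O(\varepsilon))$, so that
$$(x_1^+)_D=\eta(\varrho e+\mathcal O(\varepsilon)),\qquad (x_1^+)_E=\eta\varepsilon(f-\alpha\hat g+\mathcal O(\varepsilon)). \tag{4.11}$$

*The other Ritz vectors.* We $M$-orthogonalize $w_1,w_2,w_3$ to $x_1^+$ and keep their names. The multiples subtracted are $\mathcal O(\varepsilon^2)$. Since the resulting vectors are also $Q$-orthogonal to $x_1^+$, their mutual $Q$-products change by only $\mathcal O(\varepsilon^4)$. Because $Q_{SD}=0$,
$$(Qw_3,w_3)=a+\mathcal O(\varepsilon),\qquad (Qw_l,w_3)=\varepsilon v_l+\mathcal O(\varepsilon^2),\quad l=1,2.$$
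Making $w_1$ and $w_2$ $Q$-orthogonal to $w_3$ therefore produces
$$\bar w_l=s_l+\varepsilon(P-dv^T/a)s_l+\mathcal O(\varepsilon^2). \tag{4.12}$$
In the basis $\bar w_1,\bar w_2,w_3$, the matrices of $Q$ and $L$ are
$$\operatorname{diag}\big(\varepsilon^2(H^++\mathcal O(\varepsilon)),\ a+\mathcal O(\varepsilon)\big)\quad\text{and}\quad I+\mathcal O(\varepsilon).$$
The eigenvectors of this pencil give the Ritz vectors, and its eigenvalues are $1-\theta/\lambda$, where $\lambda$ is the Ritz value.

Two of these eigenvalues are $\mathcal O(\varepsilon^2)$. For them, the last row shows that the coefficient of $w_3$ is $\mathcal O(\varepsilon^3)$. Hence $\operatorname{span}\{x_2^+,z_1^+\}$ has a basis of the form (4.12). The eigenvalues of $H^+$ are separated, because $\Psi$ is near $\mu_*^2$. The first two rows therefore show that the two eigenvectors, and the two eigenvalues divided by $\varepsilon^2$, are those of $H^+$ up to $\mathcal O(\varepsilon)$. This gives the formulae for $\theta^+$ and $(\varepsilon^+)^2h^+$.

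For the third eigenvalue, the coefficients of $\bar w_1$ and $\bar w_2$ are $\mathcal O(\varepsilon)$, whence
$$(z_2^+)_D=d+\mathcal O(\varepsilon),\qquad (z_2^+)_E=\varepsilon\hat g+\mathcal O(\varepsilon^2). \tag{4.13}$$

*The new coordinates.* Apply Lemma 4 to $\operatorname{span}\{x_2^+,z_1^+\}$, with $\omega=\mathcal O(\varepsilon^2)$. This changes $M$ and $K$ by $\mathcal O(\varepsilon^2)$ and $x_1^+$ by $\mathcal O(\eta\varepsilon^2)$, and it preserves all the estimates for the Ritz vectors. Finally, take as the new basis of $D$ the Gram–Schmidt orthonormalization of $(x_1^+)_D$, $(z_2^+)_D$, $e_2$. Its matrix is $J+\mathcal O(\varepsilon)$. The coordinates are now adapted, and comparison of (4.11)–(4.13) with (4.6) and (4.2) gives the rest of (4.10). **QED**

### 4.4 The iteration is trapped

**Lemma 7** *There is $r>0$ with the following property. Suppose that on some step the state is admissible and all the numbers (4.7) are less than $r$. Then all later states are admissible, $\theta_1^\infty=0$, and $\theta_2^\infty=\theta+\mathcal O(\varepsilon^2)$. From that step on, the decrements of $\theta_2$ are positive, and the ratio of successive decrements lies in $[0.8,0.82]$.*

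**Proof.** Consider the map
$$(\xi,h)\mapsto\left(\frac{\mathcal A\xi}{\ell(\mathcal A\xi)},\ \frac{\Psi(\xi,h)}{\ell(\mathcal A\xi)^2}\right)$$
on the set $\ell(\xi)=1$. For the reference values, $\ell(\mathcal A\xi)=\mu_*$ and $(\xi_*,1)$ is a fixed point. The derivative there is block triangular. Its spectral radius is less than one, by Lemma 3 and because $\sqrt7/4<\mu_*^2$. In a suitable norm, the map therefore sends every small closed ball $\mathcal B$ about the fixed point into a strictly smaller concentric ball.

Fix such a ball. By Lemmas 5 and 6, there is $r_1>0$ such that a JCPG step keeps $(\xi,h)$ in $\mathcal B$ whenever $\zeta$, $|\theta-1|$, $\|k-k_*\|$ and $\varepsilon$ are at most $r_1$ and $\eta\le\varepsilon^2$.

By taking $\mathcal B$ and $r_1$ small, we make $\varepsilon^+/\varepsilon$ as close as we wish to $\mu_*$, and $(\theta-\theta^+)/\varepsilon^2$ as close as we wish to a positive constant. In particular, we may assume that $0.89\le\varepsilon^+/\varepsilon\le0.91$ and that the ratio of successive decrements is as claimed. We may also assume that $\eta^+\le\eta/2$, so that the inequality $\eta\le\varepsilon^2$ is preserved.

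It remains to confine $\zeta$, $\theta$ and $k$. Decrease $r_1$ so that Lemma 2 applies for $\|k-k_*\|\le r_1$. Choose $r_2<r_1$ such that $\|k-k_*\|\le r_2$ implies $\|\Phi(k)-k_*\|\le r_1/2$. On the shell $r_2\le\|k-k_*\|\le r_1$, the function $\mathcal V$ has a positive minimum.

As long as the bounds above hold and $\|k-k_*\|<r_2$, the values of $\varepsilon$ have sum at most $12r$. By (4.10) and Lemma 2, the next values of $\zeta$, $|\theta-1|$ and $\mathcal V(k)$ are then $\mathcal O(r)$, independently of the number of steps taken. For small $r$, the next $k$ lies within $r_1$ of $k_*$ but cannot lie in the shell, so it is again within $r_2$. Induction shows that all the bounds hold on every step.

The statements about the limits follow from $\theta_1=\mathcal O(\eta^2)$ and from summing the decrements of $\theta_2$. **QED**

### 4.5 The starting block

The first step of JCPG uses no conjugation. We must show that it can nevertheless produce a state to which Lemma 7 applies. For this we use the blocks of $M$ and $K$ that have been left free.

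**Proof of Theorem 2.** For $q\in\mathcal T^0$, let $\operatorname{res}(q)=Lq-Mq'$, where $q'\in\mathcal T^0$ is chosen to make this vector orthogonal to $\mathcal T^0$. This map is linear, and
$$\mathcal T^1=\mathcal T^0+K\operatorname{res}(\mathcal T^0).$$
The sum is direct because $K$ is positive definite.

*A limiting problem.* Take the normal form with the reference values, together with $K_{SS}=I$ and $K_{SU}=0$. Let $\mathcal T_0=\operatorname{span}\{u,s_1,s_2,d\}$, and start from
$$q_1=u-3s_1+s_2+3d,\qquad q_2=-4s_1+s_2+4d.$$
Their Gram matrices with respect to $L$ and $M$ are
$$\begin{bmatrix}19&25\\25&33\end{bmatrix},\qquad \begin{bmatrix}31/2&19\\19&25\end{bmatrix}.$$
Therefore
$$\operatorname{res}(q_1)=Lq_1-Mq_2=s_1+d+\big[C_*(s_2-4s_1)-4M_{ED}d\big],$$
$$\operatorname{res}(q_2)=Lq_2-M(73q_2-4q_1)/53.$$
The first has no $U$-component and the second has $U$-component $4u/53$, so they are independent.

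Choose $M_{ED}$ so that the bracket, which lies in $E$, equals $-K_{EE}^{-1}K_{ES}s_1$. Put $K_{DS}=(d-k_*d)s_1^T$. Then $K\operatorname{res}(q_1)\in\mathcal T_0$. Next choose $K_{DU}$ and $K_{EU}$ so that $K\operatorname{res}(q_2)$ has no $D$- or $E$-component. None of these choices involves $M_{EE}$ or $K_{UU}$.

Take $M_{EE}$ so large that $M$ is positive definite. The trailing block of $K$ of order seven tends to $I$ as $\rho\to0$. For small $\rho$ and large $K_{UU}=N_0$, the matrix $K$ is thus positive definite. Rescaling the first coordinate by $\sqrt{N_0}$ shows that, as $N_0\to\infty$, the eigenvalues of $K(L+M/N_0)$ tend to 1 and the eigenvalues of that trailing block. We can therefore fix $\rho$, and then $N_0$, so that
$$cond\big(K(L+M/N_0)\big)<\kappa. \tag{4.14}$$
Now fix $c_0>\max\{\|M\|,\|K\|\}$.

For this problem, $Q_{UU}=-1$ and $Q_{DD}=I/2$. Eliminating these two blocks from $Q=L-M$ leaves a matrix $\left[\begin{smallmatrix}0&C_*^T\\C_*&*\end{smallmatrix}\right]$, which has two positive and two negative eigenvalues. Hence
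$$\lambda_3<1<\lambda_4. \tag{4.15}$$

*Entering the trap.* For small $\varepsilon>0$, take $\eta=\varepsilon^3$, $\xi=\xi_*$, $h=1$ and $\theta=1$. Let $\mathcal T_\varepsilon$ be spanned by (4.8) with all error terms zero. Replace $M_{SS}$ by $I+\varepsilon^2(P^TP/2-H)$, so that (4.9) holds exactly. Replace $q_1$ and $q_2$ by their orthogonal projections onto $\mathcal T_\varepsilon$.

We need the components of $K\operatorname{res}(q_1)$ and $K\operatorname{res}(q_2)$ orthogonal to $\mathcal T_\varepsilon$ to vanish. These equations are smooth in $\varepsilon$ and in the blocks $M_{ED}$, $K_{DS}$, $K_{DU}$, $K_{EU}$, which are varied together with their transposes. They hold at $\varepsilon=0$. There, modulo $\mathcal T_0$:

- variations of $M_{ED}$ and $K_{DS}$ change $K\operatorname{res}(q_1)$ by $-4K_{EE}\,\delta M_{ED}\,d+\delta K_{DS}\,s_1$, which is arbitrary;
- variations of $K_{DU}$ and $K_{EU}$ leave $K\operatorname{res}(q_1)$ unchanged and change $K\operatorname{res}(q_2)$ arbitrarily.

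The derivative is thus onto. By the implicit function theorem, changes of order $\varepsilon$ in these four blocks give $\mathcal T^1=\mathcal T_\varepsilon$. They affect neither the normal form nor the model recurrence.

By Lemmas 2, 3 and 6, the state belonging to $\mathcal T^1$ has all the numbers (4.7) of order $\varepsilon$, and $\eta^+<(\varepsilon^+)^2$. Lemma 7 therefore applies for small $\varepsilon$. It gives $\theta_1^\infty=\lambda_1$ and $\theta_2^\infty=1+\mathcal O(\varepsilon^2)$, and (2.3) follows from (4.15) and the continuity of eigenvalues. Summing the inequalities between successive decrements gives (2.2). Fix such an $\varepsilon$, small enough to preserve (4.14) and the definiteness of $M$ and $K$.

*Openness.* Perturb $L$, $M$, $K$ and the starting block slightly, keeping the matrices symmetric. Since $\lambda_1$ is simple, a small shift and a change of coordinates near the identity restore the first two equations of (4.1). The subspace $\mathcal T^1$ still has dimension four and distinct Ritz values, so its Ritz vectors change continuously. Lemma 4 and a small rotation of $D$ then give adapted coordinates, with a state as close as we wish to the unperturbed one. Hence Lemma 7 still applies, and (2.2) and (2.3) persist.

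Finally, replace $L$ by the positive-definite matrix $L+M/N_0$, which does not alter the iterates. **QED**

## 5 Consequences for stopping criteria

The kinematic estimate (3.24) of Ovtchinnikov & Reid (2010) for the error in $\theta_j^i$ is
$$\frac{q}{1-q}\,(\theta_j^{i-1}-\theta_j^i),\qquad q=\left(\frac{\theta_j^{i-1}-\theta_j^i}{\theta_j^{i_0}-\theta_j^i}\right)^{1/(i-i_0-1)},$$
with $i_0$ fixed. In Theorem 2, (2.2) implies that $\limsup q\le0.82$ for $j=2$. The estimate thus tends to zero geometrically, while the distance from $\theta_2^i$ to the spectrum tends to a positive number. The history gives no warning, since its convergence factor is almost constant. A residual test does detect the failure, because $\|r_2^i\|$ stays bounded away from zero. With the conjugation of Theorem 3, the limit being extrapolated is always an eigenvalue.

Theorem 2 is a statement about the iteration of §2.1. The code `HSL_EA19` also deflates converged vectors and restarts for a final check. Both operations interrupt that iteration, and we do not claim that the code returns a wrong answer. We have not estimated the size of the open set. We also leave open whether false convergence occurs when $K=M=I$, and whether it occurs on open sets when $m>2$.

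## A Auxiliary results

### A.1 Section 4.2

**Proof of Lemma 2.** At $k_*$ we have $k_{11}=1-\rho^2$ and $k_{12}=k_{13}=-\rho\sqrt{1-\rho^2}$. Hence $\sigma=\alpha=\sqrt{1-\rho^2}$ and $\varrho=\rho$. Substitution gives $J^Tb_*=b_*$, so $\Phi(k_*)=k_*$.

The map $\Phi$ preserves the spectrum. It also preserves
$$\mathcal I(k)=c\,(k_{23}-c),\qquad c=k_{12}k_{13}/k_{11}.$$
This invariant was suggested by the integrals of the discrete Neumann system (Ragnisco 1992), and it can be checked directly. For $k'=\Phi(k)$,
$$\frac{k'_{12}}{k'_{11}}=\frac{k_{13}}{k_{11}},\qquad k'_{13}=\frac{k_{11}k_{23}-k_{12}k_{13}}{\sigma},\qquad k'_{23}=\frac{k_{11}k_{12}+k_{13}k_{23}}{\sigma}.$$
Thus $c'=k_{13}(k_{23}-c)/\sigma$ and $k'_{23}-c'=\sigma k_{12}/k_{11}$, and their product is $\mathcal I(k)$. Put
$$\mathcal V(k)=|\mathcal I(k)-\mathcal I(k_*)|+\sum_{j=1}^3|\operatorname{tr}k^j-\operatorname{tr}k_*^j|.$$

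If $\mathcal V(k)=0$, then $k=(1+\rho)I-\rho bb^T$ with $\|b\|^2=3-\rho$. For such matrices,
$$-\mathcal I(k)=\rho^3(1+\rho)\frac{b_1^2b_2^2b_3^2}{(1+\rho-\rho b_1^2)^2}.$$
For fixed $s=b_1^2$, this is largest when $b_2^2=b_3^2$, and it is then proportional to $s(3-\rho-s)^2/(1+\rho-\rho s)^2$. On $(0,3-\rho)$, the derivative of this function has the sign of $(1+\rho-s)(3-\rho-\rho s)$, whose second factor is positive. The maximum is therefore attained exactly when $b$ equals $b_*$ up to the signs of its entries. It follows that $k_*$ is an isolated zero of $\mathcal V$. **QED**

**Proof of Lemma 3.** Write $P=2[p^{(1)},p^{(2)}]C_*$. Then $\mathcal A$ splits into two blocks of order five, acting on $(p^{(l)},f_l,g_l)$ for $l=1,2$. With $l$ omitted, each block is given by
$$\alpha\hat g=(1+\rho^2-\rho\tau)f-\rho\gamma p_1+\rho\alpha g,$$
$$(p_1,p_2,p_3,f,g)\mapsto\big(\rho p_1+\alpha p_3,\ -\hat g,\ p_2,\ (f-\alpha\hat g)/\rho,\ \hat g\big).$$
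Also $v=C_*^T\tilde v$, where each component of $\tilde v$ has the form $\alpha p_1-\rho p_3+\hat g$.

The second and fifth rows sum to zero, so zero is an eigenvalue. For $\mu\notin\{0,\rho,1/\rho\}$, the vector
$$\left(-\frac{\alpha}{\mu(\mu-\rho)},\ -1,\ -\frac1\mu,\ \frac{\alpha\mu}{1-\rho\mu},\ 1\right) \tag{A.1}$$
is an eigenvector for $\mu$ exactly when $\hat g=\mu$, and this condition reduces to $\chi(\mu)=0$. For generic $(\tau,\gamma)$ we have found five distinct eigenvalues. By continuity, the characteristic polynomial is $\mu\chi(\mu)$ for all $(\tau,\gamma)$.

At $\rho=0$,
$$\chi_1=(\mu-0.9)(\mu^3-0.9\mu^2+0.19\mu+0.171),\qquad \chi_2=(\mu^2+1/2)^2.$$
The cubic changes sign on $(-0.4,-0.3)$. Its other two roots then have sum in $(1.2,1.3)$ and product in $(0.4275,0.57)$. They are therefore complex conjugate, with squared modulus below $0.57$. Thus $0.9$ is simple and strictly dominant, and the same holds for $\mu_*$ when $\rho$ is small.

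For the eigenvector (A.1) of the first block, $\tilde v_2=0$ and
$$\tilde v_1=\frac{\mu_*^3-\rho\mu_*^2+\rho\mu_*-1}{\mu_*(\mu_*-\rho)}\ne0.$$
Hence $v^T$ is a non-zero multiple of the first row of $C_*$, and we can scale so that $v=v^*$.

At $h=1$ we have $t=1/4$, and (4.3) and (4.5) give $\Psi=\mu_*^2$. So $H^+$ is diagonal, with smaller eigenvalue $H^+_{11}=-2(v_1^*)^2$. This is negative because the right-hand side of (4.5) has positive real part.

Finally, at $\varphi=0$,
$$\frac{dt}{d\varphi}=\frac{2G_{12}^2-G_{11}(G_{22}-G_{11})}{G_{12}^2}=\frac{13}{16}.$$
The derivative of $\Psi$ with respect to $(\operatorname{Re}h,\operatorname{Im}h)$ is therefore
$$\begin{bmatrix}-1&-2t\\2t&dt/d\varphi-1\end{bmatrix}=\begin{bmatrix}-1&-1/2\\1/2&-3/16\end{bmatrix}.$$
Its trace is $-19/16$ and its determinant is $7/16$. Its eigenvalues are thus complex conjugate, of modulus $\sqrt7/4$. **QED**

### A.2 Section 4.3

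**Proof of Lemma 4.** We seek the change of coordinates as $\exp\Omega$, where $\Omega$ is skew-symmetric on $S\oplus D\oplus E$ and has zero diagonal blocks. There are 16 unknowns and 16 equations. At the reference values, with $\Pi_D=0$ and $\omega=0$, the first-order changes are
$$\begin{aligned}
\delta\Pi_E&=-\Omega_{ES},\\
\delta M_{SD}&=\tfrac12\Omega_{SD}-C_*^T\Omega_{ED}-\Omega_{SE}M_{ED},\\
\delta K_{ED}&=K_{ES}^*\Omega_{SD}+K_{EE}^*\Omega_{ED}-\Omega_{ED}k_*-\Omega_{ES}K_{SD}.
\end{aligned}$$
If all three vanish, then $\Omega_{ES}=0$, $\Omega_{SD}=2C_*^T\Omega_{ED}$ and
$$\operatorname{diag}\{1+\rho^2-\rho(\tau_l-\gamma_l)\}\,\Omega_{ED}=\Omega_{ED}k_*.$$
The eigenvalues of $k_*$ are $(1-\rho)^2$ and $1+\rho$. The numbers $\tau_l-\gamma_l$ are $1.9539$ and $-0.25$, and neither equals $2$ or $\rho-1$. The two matrices in the last equation thus have disjoint spectra, and $\Omega=0$.

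The derivative is therefore invertible for all values of the free blocks. These range over a compact set, so the inverse function theorem applies with uniform constants and gives a solution $\Omega=\mathcal O(\omega)$. **QED**
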